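# The Capacity of Acknowledgement-Based Random Access on a Shannon-Rate Uplink

Claude

*Autonomous unpublished manuscript*

**Abstract.** AlAmmouri, Andrews and Baccelli found the critical arrival rate $\lambda_c$ of a single-cell uplink whose users transmit continuously, and observed that the cell can look stable for a long time above it. We prove that no acknowledgement-based back-off or power control turns this metastability into stability. Time is slotted, interference is treated as noise, and received powers are bounded. Each user follows an arbitrary random sequence of powers, silences included, until its file is acknowledged. The sequence may depend on the user's location, but not on its file size or on a common clock. File sizes have a finite mean and an exponential or heavier tail. For every such protocol and every $\lambda>\lambda_c$, the number of users tends to infinity in probability. Continuous transmission is stable below $\lambda_c$, so $\lambda_c$ is the exact capacity of this class. At high SNR, a common frame clock is enough to exceed it.

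## I. Introduction

A device that wakes up to send one file often learns nothing from the network except that the file has arrived. It can still choose when to transmit and at what power. This paper determines how much traffic a cell can carry when these are the only controls.

Our starting point is [1], where users arrive in a region $\mathcal D$ with files of mean $1/\mu$ bits and transmit continuously at their Shannon rates over a bandwidth $B$. The critical arrival rate found there is
$$\lambda_c=\frac{B\mu}{\ln(2)\,|\mathcal D|},$$
for every bounded path loss and fractional power control considered. This is one nat per second per hertz, the total rate of a crowded channel. A lone user at 30 dB obtains almost seven times as much. This gap produces the metastability reported in [1], and it suggests that a protocol which keeps most users quiet could be stable well above $\lambda_c$.

### A. History and Motivation: Collision Channels

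On the collision channel, Kelly and MacPhee [2] characterized the protocols that deliver only finitely many packets. Aldous [3] proved that binary exponential back-off is unstable at every positive rate, and conjectured the same for all back-off protocols. Goldberg, Jerrum, Kannan and Paterson [4] bounded the capacity of the larger class of acknowledgement-based protocols by $0.531$. In 2026, Goldberg and Lapinskas [5] proved Aldous's conjecture. Their theorem, the closest earlier work, concerns users whose transmission probability is a function of their number of collisions. Back-off with finitely many saturated sources is studied in [6].

### B. Related Work: Wireless Channels

Ghez, Verdú and Schwartz [7] showed that, under multipacket reception, the threshold of uncontrolled Aloha is the limiting throughput of a crowded slot. Stability conditions for SINR-dependent rates are derived in [1], [8], [9]. These results fix the access rule. We are not aware of an earlier exact threshold for SINR-dependent rates that covers all acknowledgement-based rules.

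### C. Summary of Contributions

Under the assumptions of Section II, we prove that $\lambda_c$ cannot be exceeded (Theorem 1). A protocol may use deterministic or random timers, bursts, unbounded memory, and powers that tend to zero. No Markov property or regularity is required.

As in [2], [3], [5], we compare the network with an externally jammed one. Here, however, a crowded channel keeps serving its users, and an arbitrary schedule can carry a quiet period into the future without smoothing it. We handle the first difficulty with a local work-conservation inequality and the second with a sumset estimate.

Section II gives the model and Section III the tools. Section IV proves the theorem, with technical steps in the appendices. Section V treats a common clock and lists what remains open.

## II. System Model

Slots have length $\Delta$ and are indexed by $t\ge1$. The numbers of arrivals per slot are independent Poisson variables with mean $\Lambda=\lambda|\mathcal D|\Delta$. File sizes are i.i.d. copies of $S>0$, measured in units of $B\Delta/\ln 2$ bits. The load is
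$$\varrho=\Lambda\,\mathbb E S=\lambda/\lambda_c .$$

**Assumption 1.** $\mathbb ES<\infty$, and there is $b>0$ such that $\mathbb P(S>x)\ge e^{-bx}$ for all large $x$.

This covers the exponential files of [1], as well as lognormal files and Pareto files of finite mean.

**Definition 1.** An *acknowledgement-based protocol* is a probability law on sequences $p=(p(0),p(1),\dots)$ with values in $[0,1]$. Each user draws such a *schedule*, independently of its file size, its arrival slot and the other users. At age $a$, if it is still present, it is received with power $p(a)$.

Powers, including the noise power $\sigma^2>0$, are normalized by the peak received power. The location, the path loss and any bounded fading that is independent across users are part of the randomness of $p$. The model of [1] corresponds to schedules that are constant in $a$ and bounded away from zero.

Write $p_u(t)$ for the scheduled power of user $u$ in slot $t$, which is zero before its arrival. Let $\Phi_t$ be the set of users present, $N_t=|\Phi_t|$, and $W_t=\sum_{u\in\Phi_t}p_u(t)$. In slot $t$, user $u\in\Phi_t$ receives the service
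$$\ln(1+\mathrm{SINR}_u(t)),\qquad \mathrm{SINR}_u(t)=\frac{p_u(t)}{\sigma^2+W_t-p_u(t)}. \tag{1}$$
We also allow the low-SINR rate of [1], for which the service is $\mathrm{SINR}_u(t)$. A user leaves at the end of the slot in which its total service reaches $S_u$.

**Definition 2.** The network, started empty, is *stable* if $(N_t)$ is tight.

This asks less than the definition in [1], so our converse also applies to that definition.

## III. Methodology of Analysis

We use the following comparison repeatedly. Let a second system be fed by a subset of the users of a first, and allow it to discard users early. Suppose that, whenever its users are all present in the first system, it serves each of them at least as fast. Then its users are always present in the first system, by induction on the cumulative services.

Put
$$f(w)=\frac1{\sigma^2+(w-1)^+},\qquad \kappa=\max\{1,\sigma^{-2}\}.$$
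Then $f$ is non-increasing, $f\le\kappa$, $wf(w)\le\kappa$, and $wf(w)\to1$ as $w\to\infty$. The *reference system* gives each user the service $p_u(t)f(W_t)$. This is at least $\mathrm{SINR}_u(t)$, so the reference system holds no more users than the network.

**Lemma 1.** *In the network and in the reference system, either $N_t\to\infty$ in probability or $(N_t)$ is tight. In the latter case, the probability that $\Phi_T$ contains a user of age at least $T/2$ tends to zero.*

*Proof.* We use Loynes's construction [10]. Extend the arrivals to $\mathbb Z$ and start the system empty at time $-s$. By comparison, $\Phi_t$ increases to a stationary limit $\Phi^\infty_t$ as $s\to\infty$. The event $\{|\Phi_0^\infty|<\infty\}$ is contained in its shift, so ergodicity gives it probability zero or one. Both statements follow. ∎

We also use these published results.

- **Harris's inequality [11].** Increasing events of a Poisson process are positively correlated.
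- **Mecke's formula [11].** The expectation of a sum over $k$-tuples of distinct Poisson points equals the integral, against the $k$-fold intensity measure, of the expected summand with those points added to the process.
- **Wu's inequality [12].** Let a Poisson process have intensity $\nu$. Suppose that adding a point $u$ changes an integrable functional $\Psi$ by $D_u\Psi\le0$, and that $\int(D_u\Psi)^2\nu(du)\le v$. Then $\mathbb P(\Psi\ge\mathbb E\Psi+y)\le e^{-y^2/2v}$. In particular, a Poisson sum $Y$ of non-negative terms satisfies
$$\mathbb P(Y\le \mathbb EY-y)\le \exp\big(-y^2/(2\operatorname{Var}Y)\big). \tag{2}$$
- **The Plünnecke–Ruzsa and Ruzsa inequalities [13].** For finite non-empty sets of integers, $|X+Y|\le L|X|$ implies $|iY-jY|\le L^{i+j}|X|$, where $iY$ is the $i$-fold sumset. Also, $|Y||X-Z|\le|X-Y||Y-Z|$.

Unnumbered constants $c,C$ may change from line to line. Estimates involving $t$ are asserted for all sufficiently large $t$, and we write $M=\ln t$.

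## IV. Stability Conditions

**Theorem 1.** *Let Assumption 1 hold, with either rate function.*

1. *If $\lambda>\lambda_c$, then $N_t\to\infty$ in probability under every protocol of Definition 1.*
2. *If $\lambda<\lambda_c$, then every protocol whose schedules are constant in age and uniformly bounded away from zero is stable.*

Part 2 is a slotted version of the result in [1], and its proof is short. When $N_s\ge n$, each user receives at most $\epsilon_n$ and the total service is at least $1-\epsilon_n$, where $\epsilon_n\to0$. A user collects at most $S_u+\epsilon_n$ in such slots. Hence
$$(1-\epsilon_n)\sum_{s\le t}\mathbb P(N_s\ge n)\le\Lambda t(\mathbb ES+\epsilon_n).$$
For $\varrho<1$ this excludes $N_t\to\infty$ in probability, and Lemma 1 applies.

For part 1, **suppose from now on that $\varrho>1$ and that the reference system is stable.** By Lemma 1, it suffices to reach a contradiction.

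### A. What Stability Requires of a Schedule

Let $\mathcal E(a)=\sum_{i\le a}p(i)$ be the energy spent by age $a$. We have $\mathcal E(\infty)=\infty$ almost surely, since otherwise a positive fraction of users have $S>\kappa\mathcal E(\infty)$ and never leave. By dropping initial ages at which nobody transmits, we may assume that $\mathbb P(p(0)>0)>0$.

Split the arrivals into independent *main* and *side* streams, the main one with rate $\Lambda_0\in(1/\mathbb ES,\Lambda)$. Fix $\epsilon\in(0,1/5]$, $\eta>0$ and $s_0$ such that
$$\Lambda_0(1-\epsilon)\,\mathbb E\big((S\wedge s_0)-\eta\big)^+>1+5\epsilon, \tag{3}$$
and put $C_0=12s_0/\epsilon^2$.

Given integers $\ell_1,\ell_2,\dots$, call an age $a$ *sparse* if
$$\sum_{a-\ell_j<i\le a}p(i)\le2^{-j}\ell_j\quad\text{for every }j\ge1. \tag{4}$$
Within any $\ell_j$ consecutive ages, the sparse ones carry energy at most $2^{-j}\ell_j$, by (4) applied to the last of them. Let $\mathcal E^{\rm sp}(a)$ be the energy spent at sparse ages up to $a$.

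**Lemma 2.** *There are $\ell_j\ge4^j$ and $c_0\in(0,C_0]$ such that*
$$\mathbb P\big(\mathcal E(T)\le C_0\ln T,\ \ \mathcal E^{\rm sp}(T)\le c_0\ln T\big)\to0\qquad(T\to\infty).$$

*Proof.* Users with such schedules are blocked too often by chance. See Appendix A. ∎

### B. An Auxiliary Congested System

Let $q(a)$ be the largest $x$ with $\mathbb P(\mathcal E(a)\ge x)\ge1-\epsilon$. By Lemma 2, $q(a)\ge c_0\ln a$ for large $a$. Define a target interference level $m(t)$ by
$$\bar m(t)=\min\Big\{\frac{q(t^{1/3})}{s_0},\frac{4\ln t}{\epsilon^2}\Big\},\qquad m(t)=\max\Big\{1,\frac2t\int_{t/2}^t\bar m(x)\,dx\Big\}.$$
Both functions are non-decreasing. For some $c_1>0$,
$$c_1M\le\bar m(t/2)\le m(t)\le\bar m(t),\qquad m(t-\sqrt t)/m(t)\to1 .$$
Fix $s_1\ge s_0$ with $(s_1-\eta)c_1\ge C_0$. A main user is *eligible* in slot $t$ if it arrived in $[t-\sqrt t,t]$ and
$$\sum_{s\le t}p_u(s)/m(s)\le (S_u\wedge s_1)-\eta .$$
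Once eligibility ends, it does not resume. Let $x_u(t)$ equal $p_u(t)$ if $u$ is eligible in slot $t$, and zero otherwise. Put
$$U_t=\sum_ux_u(t),\qquad V_t=\sum_{u\text{ of sparse age}}x_u(t),\qquad g(s,t)=\mathbb E\sum_ux_u(s)x_u(t).$$
The variables $U_t$ and $V_t$ are Poisson sums and do not involve the dynamics. They satisfy
$$(1+5\epsilon)m(t)\le\mathbb EU_t\le CM,\qquad \sum_sg(s,t)\le CM^2, \tag{5}$$
and $g(s,t)=0$ when $|s-t|>\sqrt{s\vee t}$.

The upper bounds hold because a user eligible at $t$ spends at most $s_1m(2t)$ while eligible. For the lower bound, $\mathcal E(t^{1/3})\ge s_0m(t)$ with probability at least $1-\epsilon$, independently of $S$. On that event, the ages at which the user would be eligible in slot $t$ carry energy at least $((S\wedge s_0)-\eta)^+m(t-\sqrt t)-1$. Now apply (3).

Fix a large $t_0$. In the *auxiliary system*, user $u$ transmits with power $x_u(t)$ until its total service reaches $S_u$. From the next slot on we call it *lost*. Let $\widetilde W_t$ be the total power of the users not lost. Call slot $t$ *low* if $t>t_0$ and $f(\widetilde W_t)>1/m(t)$. This implies $\widetilde W_t<m(t)+1$.

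A user that is not lost receives the service $x_u(t)/m(t)$. In a low slot it also receives the *excess*
$$e_u(t)=x_u(t)\big(f(\widetilde W_t)-1/m(t)\big),$$
and we set $e_u(t)=0$ in all other cases. If $u$ completes its file in slot $d$ and is eligible at $s>d$, the definition of eligibility gives
$$\sum_{j\le d}e_u(j)\ \ge\ \eta+\sum_{d<j\le s}\frac{x_u(j)}{m(j)}. \tag{6}$$
Thus interference that goes missing must have been paid for by excess service.

### C. The Congestion Persists

Put $\tau=(t/4)^{1/3}$. Call $t$ *fast* if $q(\tau)\ge C_0\ln\tau$, and *slow* otherwise.

By (2) and (5), $\mathbb P(U_s<(1+3\epsilon)m(s))\le e^{-\epsilon^2m(s)}$. If $t$ is fast, then $m(s)\ge4\epsilon^{-2}\ln(t/4)$ for $s\ge t/2$. Therefore
$$\mathbb P\big(U_s\ge(1+3\epsilon)m(s)\text{ for all }s\in[t/2,t]\big)\ge1-t^{-2}. \tag{7}$$

If $t$ is slow, call a pair $(p,S)$ *sturdy* if
$$\mathcal E(\tau)\le C_0\ln\tau,\qquad \mathcal E^{\rm sp}(\tau)\ge c_0M/4,\qquad S\ge s_1 .$$
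By Lemma 2, this has probability at least $\pi=\frac\epsilon2\mathbb P(S\ge s_1)>0$. By the choice of $s_1$, a sturdy main user is eligible in any slot of $[t/2,t]$ in which its age is at most $\tau$. With $c_2=\Lambda_0\pi c_0/8$, it follows that $\mathbb EV_s\ge2c_2M$ on $[t/2,t]$.

Call any slot $s$ a *defect* if
$$U_s<(1+3\epsilon)m(s)\quad\text{or}\quad V_s<\mathbb EV_s-c_2\ln s .$$
There may be infinitely many defects. The next two lemmas limit the damage they cause.

**Lemma 3.** *There are $\delta>0$ and $C_1$ with the following properties.*

1. *For each fixed $k$, any $k$ distinct slots of $[t/2,2t]$ with pairwise $g\le1$ are all defects with probability at most $t^{-2k\delta}$.*
2. *If deterministic weights $w(s)\in[0,1]$ on $[t/2,2t]$ have sum at most $t^\delta$, then the total weight of the defects exceeds $C_1M$ with probability at most $t^{-3}$.*

*Proof.* See Appendix B. ∎

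**Lemma 4.** *Fix $\alpha,C_3,K'>0$. For large slow $t$, with probability at least $1-t^{-2}$, there is no pair $(H,D)$ such that $H\subset[t/2,t]$ consists of at least $\alpha M$ non-defects, $D$ is a set of at most $C_3M$ users, and*
$$\sum_{u\notin D}x_u(s)\le K'\quad\text{for all }s\in H .$$

*Proof.* See Appendix C. ∎

**Theorem 2.** *Under the standing hypothesis, there is a random set $Z$ of slots with $\mathbb P(t\in Z)\to0$ such that, for large $t_0$, all low slots belong to $Z$ with probability at least $1/2$. The set $Z$ and this event depend only on the main stream.*

*Proof.* See Appendix D. ∎

We can now finish the proof of Theorem 1. With positive probability, side users of age zero supply power at least $m(t)+1$ in every slot $t\le t_0$. This event is independent of the one in Theorem 2. Work on their intersection.

By comparison, every eligible user that is not lost is present in the reference system. Hence $f(W_t)\le1/m(t)$ for all $t\notin Z$, and the total service $W_tf(W_t)$ tends to one along these slots. It is at most $\kappa$ on $Z$, and $|Z\cap[1,t]|/t\to0$ in probability.

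The service delivered by time $t$ is therefore $t+o(t)$ in probability, while the files that have arrived total $\varrho t+o(t)$. The largest of these files is $o(t)$, because $\mathbb ES<\infty$. Since $\varrho>1$, the number of unfinished files tends to infinity in probability on an event of positive probability. This contradicts tightness and proves Theorem 1. ∎

## V. Discussion and Future Work

### A. Discussion

Theorem 1 shows that, within Definition 1, apparently stable operation above $\lambda_c$ can only be temporary. The obstacle is the lack of coordination, as the following example shows.

**Proposition 1.** *Suppose that users know the slot index modulo $J$, are received with power one when they transmit, and have the rate (1). Put $G=J\Lambda$. Then some rule that uses only this clock and the final acknowledgement is stable whenever*
$$J\varrho<J-1+Ge^{-G}\,\mathbb E\big[S\wedge\ln(1+\sigma^{-2})\big].$$

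*Proof.* Reserve every $J$th slot. A new user waits for the next reserved slot and transmits in it. Afterwards it transmits in all unreserved slots, and only in those.

A user is alone in its reserved slot with probability $e^{-G}$. The remaining files thus form i.i.d. batches whose mean total size is less than $J-1$. They are served by continuous transmission in $J-1$ slots per frame. The proofs of Lemma 1 and of Theorem 1, part 2, apply with the shift by one frame. ∎

For example, take $J=100$, $\Lambda=0.01$, $\sigma^2=10^{-3}$ and exponential $S$ of mean $101$. The right-hand side exceeds $101.4$, so the network is stable at $\lambda=1.01\lambda_c$.

### B. Future Work

We do not decide the case $\lambda=\lambda_c$, and we obtain neither a growth rate for the backlog nor a bound on the metastable lifetime. Theorem 1 does not cover schedules that depend on the file size or on measured interference, files with lighter than exponential tails, or unbounded received powers. The capacity with a common clock also remains to be found.

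## Appendix A: Proof of Lemma 2

The idea of constraining a protocol by blocking a tagged user goes back to the collision channel [4], [5].

*Step 1: long congested intervals have subexponential cost.* For an interval $I$, let $\mathcal J_K(I)$ be the event that the reference system, fed only by main users arriving in $I$, has power at least $K$ throughout $I$. This event is increasing. We claim that, for each $K$,
$$\ln\mathbb P(\mathcal J_K(I))=o(|I|). \tag{8}$$

Fix a large $y\ge K$. Let $Y_s$ be the scheduled power in slot $s$ of those users whose energy up to and including $s$ is at most $yS_u$. Suppose that $Y_s\ge y+1$ throughout $I$. By induction, each unit of energy buys service at most $1/y$, so all users contributing to $Y_s$ are present. Hence $\mathcal J_K(I)$ occurs.

As $s$ moves away from the left end of $I$, the mean $\mathbb EY_s$ increases to a limit of at least $\Lambda_0(y\mathbb ES-1)$. By (2), $\mathbb P(Y_s\ge y+1)\ge1-e^{-cy}$ outside an initial segment whose length does not depend on $|I|$. On that segment the probability is positive, since $\mathbb P(p(0)>0)>0$. Harris's inequality gives
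$$\liminf_{|I|\to\infty}|I|^{-1}\ln\mathbb P(\mathcal J_K(I))\ge\ln(1-e^{-cy}).$$
Letting $y\to\infty$ proves (8).

*Step 2: blocking one user.* Choose $K$ with $f(K)C_0\le1/(16b)$, and put $c_0=\min\{C_0,1/(16b\kappa)\}$. By (8), choose $\ell_j\ge4^j$ such that
$$\mathbb P(\mathcal J_K(I))\ge\exp\big(-4^{-j}\ell_j/(16C_0)\big)\quad\text{when }|I|=\ell_j .$$

Call a schedule *cheap* if it belongs to the event in the lemma. For a cheap schedule and each $j$, cover the ages up to $T$ that violate the $j$th inequality of (4) as follows. Take the last uncovered such age $a$, use the window $(a-\ell_j,a]$, and repeat.

These windows are disjoint and each holds energy above $2^{-j}\ell_j$. Their total length is therefore at most $2^jC_0\ln T$, and there are none unless $2^j\le C_0\ln T$. Over all $j$, the total length is $O(\ln^2T)$.

Take a cheap side user $u$ that arrives in $(T/4,T/2]$, and translate its windows by its arrival slot. Let $B_u$ be the event that $\mathcal J_K$ occurs on all its windows and that $S_u>\ln T/(8b)$. On $B_u$, its service up to age $T$ is at most
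$$(f(K)C_0+\kappa c_0)\ln T\le\ln T/(8b),$$
so $u\in\Phi_T$. Condition on the arrival slots and schedules of the side users. Harris's inequality and Assumption 1 give
$$q_u:=\mathbb P(B_u)\ge T^{-1/16}T^{-1/8}\ge T^{-1/4}.$$

*Step 3: some user is blocked.* Suppose that the probability of being cheap stays bounded away from zero along a subsequence. Let $X=\sum_u\mathbf 1_{B_u}/q_u$, summed over the users of Step 2. Its conditional mean is at least $cT$ with probability tending to one.

Distinct users with disjoint windows have conditionally independent events. The expected number of other pairs, including equal ones, is $O(T\ln^4T)$. Each contributes at most $T^{1/4}$ to the conditional variance. By Chebyshev's inequality, $X>0$ with probability tending to one along the subsequence. This contradicts Lemma 1. ∎

## Appendix B: Proof of Lemma 3

By (5), there is $c>0$ such that at every defect $s\in[t/2,2t]$, one of $U_s,V_s$ lies at least $2cM$ below its mean.

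For part 1, choose one of these two variables at each of the $k$ slots. Their sum has variance at most $\sum_{i,j}g(s_i,s_j)\le CkM+k^2$. By (2) and a union bound over the choices, the probability in question is at most $2^kt^{-c'k}$, where $c'>0$ does not depend on $k$. Any $\delta<c'/2$ will do.

For part 2, let $Y$ be $U$ or $V$, and put
$$d_s=(\mathbb EY_s-cM-Y_s)^+,\qquad \Psi=\Big(\sum_sw(s)d_s^2\Big)^{1/2}.$$
By (2) and (5), $\mathbb E\Psi^2\le t^\delta CM^2t^{-c''}\le1$ when $\delta$ is small enough.

The functional $\Psi$ is a convex non-increasing function of $(Y_s)$. Adding a user $u$ therefore decreases it by at most $\sum_s\theta_sx_u(s)$, where $\theta_s=w(s)d_s/\Psi$, or $\theta_s=0$ if $\Psi=0$. Since $\sum_s\theta_s^2\le1$, the row-sum bound in (5) gives
$$\int(D_u\Psi)^2\nu(du)\le\sum_{s,s'}\theta_s\theta_{s'}g(s,s')\le CM^2 .$$
By Wu's inequality, $\Psi\le C'M^{3/2}$ outside an event of probability $t^{-3}/2$. The defects caused by $Y$ have total weight at most $\Psi^2/(cM)^2=O(M)$. Adding the two cases proves part 2. ∎

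## Appendix C: Proof of Lemma 4

Put $\zeta=\min\{1,c_2/(64(1+C_3))\}$. Call a transmission *strong* if its power is at least $\zeta$, and *weak* otherwise. Call a set of integers *thin* if, for every $j$, it has at most $2^{-j}\ell_j/\zeta$ elements in any $\ell_j$ consecutive integers. The slots in which a given user transmits strongly at a sparse age form a thin set.

**Lemma 5.** *Let $A$ be an infinite set of non-negative integers and $A_n$ its $n$ smallest elements. Then*
$$\chi_n(A):=\inf\{|H-A_n|/n:\ H\text{ thin},\ |H|=n\}\to\infty .$$

*Proof.* Otherwise there are $L$ and thin sets $H_n$ of size $n$ such that $|H_n-A_n|\le Ln$ for infinitely many $n$. Consider only those $n$. The Plünnecke–Ruzsa inequality gives $|iA_n-jA_n|\le L^{i+j}n$.

Let $Q=A-A$. Suppose that $F\subset Q+Q$ is finite and that no two distinct elements of $F$ differ by an element of $Q$. For large $n$, the sets $x+A_n$ with $x\in F$ are disjoint subsets of $3A_n-2A_n$. Hence $|F|\le L^5$. A maximal such $F$ satisfies $Q+Q\subset F+Q$.

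An infinite symmetric set with this property has bounded gaps (compare [14]). Indeed, choose $d\in Q$ with $d>\max_{y\in F}|y|$. For each $x\in Q$ we have $x+d\in F+Q$, so $Q$ meets $(x,x+2d)$. Since $0\in Q$, the set $Q_j=Q\cap[0,\ell_j)$ has at least $\ell_j/(2d)$ elements.

For fixed $j$ and large $n$ we have $Q_j\subset A_n-A_n$. Ruzsa's inequality then gives
$$|H_n-Q_j|\le|H_n-A_n|\,|2A_n-A_n|/n\le L^4n .$$
So some integer has at least $|Q_j|/L^4$ representations as $h-y$ with $h\in H_n$ and $y\in Q_j$. Thus some $\ell_j$ consecutive integers contain at least $\ell_j/(2dL^4)$ elements of $H_n$. For large $j$ this contradicts thinness. ∎

We now prove Lemma 4. A sturdy user spends at least $c_0M/4$ by age $\tau$, so one of two cases holds.

*Case 1: with probability at least $\pi/2$, a user is sturdy and spends at least $c_0M/8$ in weak transmissions by age $\tau$.*

For $s\in[t/2,t]$, the weak part of $U_s$ has mean at least $c_2M/2$ and variance at most $\zeta$ times its mean. By (2), it exceeds $c_2M/4$ in all these slots with probability at least $1-t^{-3}$. A set of $C_3M$ users accounts for at most $\zeta C_3M\le c_2M/8$ of it. More than $K'$ remains, so no pair $(H,D)$ exists.

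*Case 2: with probability at least $\pi/2$, a user is sturdy and makes at least $c_0M/8$ strong transmissions by age $\tau$.*

Put
$$n=\big\lfloor M\min\{c_0/8,\ \alpha c_2/(2C_3)\}\big\rfloor .$$
Suppose that $(H,D)$ exists. Each $s\in H$ has $V_s\ge c_2M$. Users outside $D$ contribute at most $K'$ to this, and weak transmissions from $D$ at most $c_2M/8$. So at least $c_2M/2$ users of $D$ have $x_u(s)\ge\zeta$ at a sparse age.

By averaging, one user $u\in D$ does so in all slots of some $H'\subset H$ with $|H'|=n$. The set $H'$ is thin. Let $X(H')$ count the users $v$ with $x_v(s)\ge\zeta$ for some $s\in H'$. Then
$$X(H')\le C_3M+nK'/\zeta\le CM . \tag{9}$$

On the other hand, fix any thin $H'\subset[t/2,t]$ of size $n$, and let $A=\{a:p(a)\ge\zeta\}$. For each $L$, Lemma 5 and dominated convergence give
$$\mathbb P(|A|\ge n,\ \chi_n(A)\le L)\to0 .$$
A main user of the kind described in Case 2 is counted by $X(H')$ whenever its arrival slot lies in $H'-A_n$. So $X(H')$ is Poisson with mean at least $\Lambda_0\pi Ln/4$, uniformly in $H'$. Since $L$ is arbitrary, (2) shows that the probability of (9) is eventually smaller than any fixed negative power of $t$.

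A user has at most $s_1m(t)/\zeta$ slots up to $t$ with $x_u\ge\zeta$, so it offers at most $t^C$ choices of $H'$. Adding that user to the process can only increase $X(H')$. By Mecke's formula, a union bound over $u$ and $H'$ costs a factor of at most $\Lambda_0t^{C+1}$. This proves the lemma. ∎

## Appendix D: Proof of Theorem 2

### A. Constants and the Set $Z$

Choose $K$ such that $wf(w)\le1+\epsilon$ for $w\ge K$. Put
$$C_2=C_1+\frac{\kappa(1+C_1)}{\epsilon},\quad C_3=\frac{2\kappa C_2}{\eta},\quad c_3=\frac{\eta\epsilon c_1}{2\kappa},\quad \alpha=\min\Big\{\frac12,\frac{\epsilon c_3}{2\kappa}\Big\}.$$
Choose an integer $r\ge1$ with
$$\big(1+\epsilon/(2\kappa)\big)^rc_3>C_2. \tag{10}$$
Let $k=\lceil3/\delta\rceil$ and $R=(k+1)(2r+2)$. Let $\beta_i=4^i\beta$, where $2R\beta_{r+1}=\delta$. Finally, let $C_4=\lceil3/\beta\rceil$.

For $1\le i\le r+1$, join distinct slots by $s\sim_i s'$ when $g(s,s')\ge(s\vee s')^{-\beta_i}$. These deterministic graphs increase with $i$. By (5), slots in $[t/2,2t]$ have degree at most $t^{\beta_i+o(1)}$ in the $i$th graph. Distance and adjacency refer to $\sim_{r+1}$. The ball $\mathcal B(t)$ of radius $R$ around $t$ lies in $[t/2,2t]$ and has at most $t^\delta$ slots.

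Let $Z_0$ be the set of defects, and let $Z_i$ consist of $Z_{i-1}$ and its $\sim_i$-neighbours. Put $Z=Z_r$. By Lemma 3, $\mathbb P(t\in Z)\le t^{-\delta}$.

### B. Distant Defects Remove Bounded Power

Call $u$ *exposed at $t$* if, for some $1\le i\le r+1$,
$$\sum_{s<t,\ s\in Z_{i-1},\ s\not\sim_it}x_u(s)>\frac{\eta}{4\kappa}.$$
We claim that
$$\mathbb P\Big(\sum_{u\text{ exposed at }t}x_u(t)\ge C_4\Big)\le t^{-2}. \tag{11}$$

Keeping the realized sets $Z_i$ fixed, let
$$\Theta=\int x_u(t)\,\mathbf 1\{u\text{ exposed at }t\}\,\nu(du),$$
where $\nu$ is the intensity of the marked main stream. Markov's inequality gives
$$\Theta\le\frac{4\kappa}{\eta}\sum_{i=1}^{r+1}\ \sum_{d\in Z_0}w_i(d).$$
Here $w_i(d)$ is the sum of $g(s,t)$ over the slots $s<t$ with $s\not\sim_it$ that a defect at $d$ would put in $Z_{i-1}$.

Since $\beta_1+\dots+\beta_{i-1}\le\beta_i/3$, each relevant $d$ generates at most $t^{\beta_i/2}$ such slots. Likewise, each slot is generated by at most $t^{\beta_i/2}$ values of $d$. Consequently,
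$$w_i(d)\le t^{-\beta_i/2}\le t^{-2\beta},\qquad \sum_dw_i(d)\le CM^2t^{\beta_i/2}.$$
Apply part 2 of Lemma 3 to the weights $t^{2\beta}w_i$. It shows that $\Theta\le t^{-\beta}$ outside an event of probability $(r+1)t^{-3}$. Also, $\Theta\le CM$ always. Hence $\mathbb E\Theta^{C_4}\le t^{-2}$.

Now sum the products $\prod_lx_{u_l}(t)$ over all ordered $C_4$-tuples of distinct exposed users. Powers are at most one, so this sum is at least $C_4!\ge1$ on the event in (11). Adding users only shrinks the sets $Z_i$. Mecke's formula therefore bounds the mean of the sum by $\mathbb E\Theta^{C_4}$, which proves (11).

For large $t_0$, the following thus hold for every $t>t_0$, with probability at least $1/2$:

- **(G1)** The ball $\mathcal B(t)$ contains at most $C_1M$ defects, and no $k$ pairwise non-adjacent defects.
- **(G2)** The users exposed at $t$ have $\sum_ux_u(t)\le C_4$.
- **(G3)** If $t$ is fast, the event in (7) holds. If $t$ is slow, the conclusion of Lemma 4 holds with $K'=K+C_4$.

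The rest of the proof is deterministic.

### C. The First Low Slot Outside $Z$

Suppose that $t$ is the first low slot outside $Z$. Let $\Gamma$ be its connected component among the low slots up to $t$.

We have $\Gamma\subset\mathcal B(t)$. Otherwise, $\Gamma$ has slots at the distances $j(2r+2)$ from $t$, for $j=1,\dots,k$. Each is in $Z$, and so lies within distance $r$ of a defect. These $k$ defects are distinct, pairwise non-adjacent and in $\mathcal B(t)$, contrary to (G1).

Suppose that $t$ is fast, and let $s$ be the earliest slot of $\Gamma$. All earlier low slots are in $Z_r$ and are not adjacent to $s$. A user not exposed at $s$ has therefore received excess at most $\eta/4$ before $s$. By (6), it is not lost if it is eligible at $s$. Hence
$$\widetilde W_s\ge U_s-C_4\ge m(s)+1,$$
which is impossible in a low slot. So $t$ is slow.

### D. Local Work Conservation

For $t'\le t$, put
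$$F_{-1}=\Gamma\cap[1,t'],\qquad F_i=F_{-1}\setminus Z_i\quad(0\le i\le r).$$
Call $s\in F_0$ a *hole* if $\widetilde W_s<K$, and let $h$ be the number of holes. Let $D_i$ be the set of users that are eligible, lost and not exposed at some slot $s\in F_i$.

Take $u\in D_i$ and the last such $s$. A low slot $j<s$ outside $F_{i-1}$ is of one of two kinds:

- $j\notin\Gamma$. Then $j\in Z_r$ and $j\not\sim_{r+1}s$.
- $i\ge1$ and $j\in Z_{i-1}$. Then $j\not\sim_is$, because $s\notin Z_i$.

Since $u$ is not exposed at $s$, these slots gave it excess at most $\eta/2$. If it completed its file in slot $d$, then (6) yields
$$\sum_{j\in F_{i-1}}e_u(j)\ge\frac\eta2+\sum_{d<j\le s}\frac{x_u(j)}{m(j)}. \tag{12}$$

The total excess in a low slot $j$ is $\widetilde W_jf(\widetilde W_j)-\widetilde W_j/m(j)\le\kappa$. Sum (12) over $D_i$. The first term on the right gives
$$|D_i|\le\frac{2\kappa}{\eta}|F_{i-1}|. \tag{13}$$
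By (G2), the lost users not exposed at $s$ have total eligible power at least $U_s-C_4-\widetilde W_s$. The second term therefore gives
$$\sum_{s\in F_i}\frac{U_s-C_4-\widetilde W_s}{m(s)}\le\sum_{s\in F_{i-1}}\Big(\widetilde W_sf(\widetilde W_s)-\frac{\widetilde W_s}{m(s)}\Big).$$
The terms $\widetilde W_s/m(s)$ cancel on $F_i$, which leaves
$$\sum_{s\in F_i}\Big(\frac{U_s-C_4}{m(s)}-\widetilde W_sf(\widetilde W_s)\Big)\le\kappa|F_{i-1}\setminus F_i| .$$
The set $F_i$ contains no defect, so $(U_s-C_4)/m(s)\ge1+2\epsilon$ on it. Each summand is thus at least $\epsilon$, except at holes, where it is at least $\epsilon-\kappa$. Hence
$$\epsilon|F_i|\le\kappa\big(h+|F_{i-1}\setminus F_i|\big),\qquad0\le i\le r. \tag{14}$$

### E. Conclusion

By (G1), $|F_{-1}\setminus F_0|\le C_1M$. Taking $i=0$ in (13) and (14), we obtain
$$h\le M\quad\Longrightarrow\quad|F_{-1}|\le C_2M\ \text{ and }\ |D_0|\le C_3M. \tag{15}$$

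Suppose that $\Gamma$ has at least $\alpha M$ holes, and let $t'$ be the $\lceil\alpha M\rceil$th of them. Then (15) applies. At each hole up to $t'$, an eligible user outside $D_0$ is either not lost or exposed. These users have total eligible power at most $K+C_4$, which contradicts (G3).

So with $t'=t$ we have $h<\alpha M$, and (15) gives $|F_{-1}|\le C_2M$. The slot $t$ belongs to $F_r$ and is low. Since powers are at most one,
$$|D_r|\ge U_t-C_4-\widetilde W_t\ge3\epsilon m(t)-C_4-1\ge\epsilon c_1M .$$
By (13), $|F_{r-1}|\ge c_3M$. For $0\le i\le r-1$, inequality (14) and the choice of $\alpha$ now give
$$|F_{i-1}|\ge\Big(1+\frac\epsilon\kappa\Big)|F_i|-\alpha M\ge\Big(1+\frac{\epsilon}{2\kappa}\Big)|F_i| .$$
By (10), $|F_{-1}|>C_2M$, a contradiction. Thus every low slot belongs to $Z$. ∎
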